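# A mistuned mirror removes the spurious fixed points of an oscillatory autoassociative memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MONACO architecture of Heger and Krischer stores binary patterns in the phase differences between two oscillator networks with identical frequencies. It can also settle on patterns that were never stored. We show that a deliberate frequency mismatch removes these states. Let one network be shifted by δ times the coupling strength. If 5√5/42 < δ < 1/2, the averaged dynamics with N pixels and M ≤ cN/log N random Hebbian patterns has, with high probability, exactly 2M stable fixed points: the patterns and their inverses. Both ends of this window are sharp. With the projection rule, M may be proportional to N. Almost every trajectory either locks to a stored pattern or drifts without bound, so locking certifies the output. A fixed fraction of input errors is still corrected, within a time of the averaged dynamics that does not depend on N.

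## I. INTRODUCTION

Two oscillators of different frequencies synchronize only if their interaction is strong enough to overcome the difference. Otherwise their phase difference keeps drifting. Synchronization is therefore a threshold test whose result can be seen from outside. In this paper we use that test to let a memory check its own output.

An autoassociative memory maps a defective pattern onto a stored one by relaxing to an attractor [1]. In the MONACO architecture of Heger and Krischer [2], each pixel is a pair of oscillators of equal frequency, one in each of two mirrored subnetworks. Building on the time-dependent global coupling of Ref. [3], this design obtains isolated attractors for M patterns of N pixels with O(NM) connections. Two difficulties remain:

- There are spurious attractors. A failed recognition in Ref. [2] ends in a mixture of three patterns, and the network is as firmly locked there as in a stored pattern.
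- The frequencies of each pair are assumed to agree. The effect of a mismatch is left open.

Spurious states have been attacked in several ways. At fixed M, thermal noise destabilizes the mixtures of the Hopfield model [4], and threshold-linear units rarely support symmetric mixtures [5]. For oscillators, a second harmonic can destabilize unstored binary states [6], and error-free retrieval can be arranged by loading two patterns at a time [7]. In dense Winfree networks an auxiliary field destabilizes a typical unstored binary pattern [8]. Honeycomb networks have a known list of equilibria, but it is fixed by the graph and the data must be encoded into it [9]. Controlling *all* stable states of a Hebbian network is harder. For the Hopfield model, Ref. [10] constructs a large family of mixtures and conjectures that it is complete.

The closest work is that of Aonishi, Kurata and Okada [11]. In simulations of a Kuramoto-type memory with scattered frequencies, they found spurious states to be less synchronized than memory states, and proposed synchrony as a test of success. The idea that a failed recall should remain in motion also appears in Refs. [12, 13].

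Here we ask whether the mirror in MONACO should be exact. We find that a uniform mismatch, chosen in an explicit window, leaves the stored patterns and their inverses as the only stable fixed points. The result covers all fixed points, whether binary or not, and allows M to grow almost linearly with N.

Section II describes the network and states the results. Section III classifies the stable fixed points and derives the capacity. Section IV treats recognition from defective inputs. Sections V and VI discuss the mechanism and its limits.

## II. A MISTUNED ARCHITECTURE

We take the phase equations of Ref. [2] and raise every frequency of the first subnetwork by εδ, where δ > 0:

$$
\begin{aligned}
\dot\vartheta_i^{[1]}&=\Omega_i+\epsilon\delta+\frac{\epsilon}{N}\cos\vartheta_i^{[1]}\sum_{j}\sin\vartheta_j^{[1]}\sum_{k,l}S_{kl}\sin\vartheta_k^{[2]}\sin\vartheta_l^{[2]},\\
\dot\vartheta_i^{[2]}&=\Omega_i+\frac{\epsilon}{N}\cos\vartheta_i^{[2]}\sum_{j}\sin\vartheta_j^{[2]}\sum_{k,l}S_{kl}\sin\vartheta_k^{[1]}\sin\vartheta_l^{[1]}.
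\end{aligned}\tag{1}
$$

Put $\theta_i=\vartheta_i^{[1]}-\vartheta_i^{[2]}$ and measure time in units of 1/ε. Under the frequency conditions of Ref. [2], averaging gives (Appendix A)

$$
\dot\theta_i=\delta-H_i\sin\theta_i,\qquad H=J\cos\theta,\qquad J=\frac1N\Big(S-\frac12\operatorname{diag}S\Big).\tag{2}
$$

All our results concern Eq. (2) on the N-torus. The substitution $\theta_i\to-\theta_i$ reverses the detuning of pair i, so the signs of the detunings do not matter.

Let $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ be the patterns. They form the columns of a matrix Ξ, whose rows we call $x_i\in\{\pm1\}^M$. Put $G=\Xi^\top\Xi/N$. We consider two couplings.

- The *Hebbian rule* $S=\Xi\Xi^\top$ is the one used in Ref. [2].
- The *projection rule* [14] uses the orthogonal projection P onto the span V of the patterns, which are then assumed linearly independent. We take $S=N(P+\operatorname{diag}P)$, so that $J=P$. The modulation is a sum of M+N squares and still needs only O(NM) connections.

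Both have the form

$$
J=\frac1N\,\Xi C^{-1}\Xi^\top-\mu I,\tag{3}
$$

with $(C,\mu)=(I,M/2N)$ and $(C,\mu)=(G,0)$, respectively.

The *output* of a state is $\operatorname{sgn}\cos\theta$. We call a fixed point *stable* if its Jacobian has no positive eigenvalue, so marginal cases are included. It is *attractive* if all eigenvalues are negative. A stable fixed point is *spurious* if its output is none of the $\pm\xi^m$. *Random patterns* have independent, equiprobable pixels. "With high probability" means with probability tending to one as N → ∞. Vector norms are Euclidean and logarithms are natural.

Define $\delta_c=5\sqrt5/42=0.2662\ldots$ and, for δ < 1/2,

$$
a=\Big(\frac{1+\sqrt{1-4\delta^2}}2\Big)^{1/2},\qquad
\kappa(\delta)=\Big(1-\frac\delta a\Big)^2\Big(2-\frac1{a^2}\Big)^2.\tag{4}
$$

**Theorem 1.** *For random patterns, the following statements hold with high probability.*

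*(a) Let $\delta_c<\delta<1/2$. Use either the Hebbian rule with $M\le cN/\log N$ for a fixed $c<\kappa(\delta)/4$, or the projection rule with $M\le\rho N$ for a sufficiently small $\rho=\rho(\delta)>0$. Then Eq. (2) has exactly 2M stable fixed points. They are attractive, and their outputs are $\pm\xi^1,\dots,\pm\xi^M$.*

*(b) Let $0<\delta<\delta_c$. For a sufficiently small $c=c(\delta)>0$ and $3\le M\le cN/\log N$, the Hebbian network has at least $8\binom M3$ attractive spurious fixed points.*

*(c) If δ > 1/2 and M = o(N), there is no fixed point under either rule.*

The Hopfield model keeps all of its patterns stable up to $M\sim N/(4\log N)$ [15]. Since κ(0.27) ≈ 0.43, the mistuned network retains a constant fraction of that capacity.

Closer to δ = 1/2, no randomness is needed.

**Theorem 2.** *Store any M < N linearly independent patterns with the projection rule. Let*

$$
d=\min\{\operatorname{dist}(\sigma,V)^2/N:\ \sigma\in\{\pm1\}^N\setminus V\}.
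$$

*If $0<(1-4\delta^2)/(1+4\delta^2)<d$, then taking the output is a bijection from the stable fixed points onto $V\cap\{\pm1\}^N$. All these fixed points are attractive.*

For $M\le N-10N/\log N$, random patterns are with high probability linearly independent, and their span contains no binary vectors besides the $\pm\xi^m$ [16]. Theorem 2 therefore gives exactly 2M stable fixed points at loading rates M/N tending to one. The price is a narrow window that depends on the patterns.

**Corollary.** *Whenever the conclusion of Theorem 1(a) holds, almost every trajectory either converges to a fixed point with output $\pm\xi^m$, or satisfies $\sum_i\theta_i(t)\to\infty$ with the phases counted continuously.*

The corollary is proved in Appendix B. The last theorem shows that the memory still corrects errors.

**Theorem 3.** *Let 0 < δ < 1/2 and $p<(1-2\delta)/(1+\sqrt2)$. There is c > 0 such that the following holds for the Hebbian rule with $M\le cN/\log N$ random patterns. Start from a state $\theta\in\{0,\pi\}^N$ whose output differs from $\xi^1$ in at most pN pixels, chosen independently of the other patterns. With high probability the output equals $\xi^1$ for all $t\ge\pi/\delta$, and the state converges exponentially to an attractive fixed point.*

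At δ = 0.27, this allows 19% of the input pixels to be wrong.

## III. ANALYSIS OF THE DYNAMICS

### A. Simplification of the fixed point equations

For $0<|\alpha|<1$ put $\psi(\alpha)=\delta\operatorname{sgn}(\alpha)/\sqrt{1-\alpha^2}$. Let $g_\mu$ be the inverse of $\alpha\mapsto\psi(\alpha)+\mu\alpha$. It is odd, defined for |y| > δ, and bounded by one in modulus. For μ = 0 we write g, so that for y > δ

$$
g(y)=\frac{\sqrt{y^2-\delta^2}}{y},\qquad g'(y)=\frac{\delta^2}{y^2\sqrt{y^2-\delta^2}}.\tag{5}
$$

We set $g(\pm\delta)=0$ and $g'(\pm\delta)=\infty$.

**Lemma 1.** *The stable fixed points correspond bijectively to the vectors $q\in\mathbb R^M$ for which $y_i=\langle x_i,q\rangle$ satisfies*

$$
|y_i|>\delta\ \text{ for all } i,\qquad
Cq=\frac1N\sum_i g_\mu(y_i)\,x_i,\qquad
\frac1N\sum_i g_\mu'(y_i)\,x_ix_i^\top\preceq C.\tag{6}
$$

*The output is sgn y. The fixed point is attractive if the matrix inequality is strict.*

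*Proof.* Put $\alpha=\cos\theta$. At a fixed point $H_i\sin\theta_i=\delta$, so no $\sin\theta_i$ vanishes. The Jacobian is the symmetric matrix

$$
-\operatorname{diag}(H_i\alpha_i)+\operatorname{diag}(\sin\theta)\,J\operatorname{diag}(\sin\theta).\tag{7}
$$

It is congruent to $J-\operatorname{diag}(H_i\alpha_i/\sin^2\theta_i)$. Both rules have $J_{ii}>0$, so stability forces $H_i\alpha_i>0$. Hence $H_i=\psi(\alpha_i)$ and $H_i\alpha_i/\sin^2\theta_i=\psi'(\alpha_i)$.

Set $q=C^{-1}\Xi^\top\alpha/N$. Then $y=H+\mu\alpha$, so $\alpha_i=g_\mu(y_i)$. This gives the first two conditions. Stability now reads $\Xi C^{-1}\Xi^\top/N\preceq D^{-1}$ with $D=\operatorname{diag}g_\mu'(y_i)$. This inequality and the third condition both say that $\|D^{1/2}\Xi C^{-1/2}\|^2\le N$, and the same equivalence holds with strict inequalities.

Conversely, given q, define $\cos\theta_i=g_\mu(y_i)$ and $\sin\theta_i=\delta/\psi(\cos\theta_i)$, and reverse these steps. ∎

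We call such a q a *solution*. Three properties of g will be used.

First, on (δ, ∞) the derivative g′ is decreasing and strictly convex, because log g′ is. Hence g is concave there, and the trapezoid rule gives

$$
\frac{g(y)-g(z)}{y-z}<\frac{g'(y)+g'(z)}2\qquad(y\ne z,\ \ yz>0,\ \ |y|,|z|>\delta).\tag{8}
$$

Second, the equation g(y) = y has positive roots given by $y^2=(1\pm\sqrt{1-4\delta^2})/2$, and at these roots $g'(y)=(1-y^2)/y^2$. For δ < 1/2, only the root y = a has g′ ≤ 1, and g′(a) < 1.

Third, we have $g_\mu(y)=g(y-\mu g_\mu(y))$ and $1/g_\mu'=\psi'(g_\mu)+\mu$. As μ → 0, it follows that $g_\mu\to g$ and $\min(g_\mu',L)\to\min(g',L)$ uniformly on |y| > δ, for every L.

### B. Arbitrary patterns

*Proof of Theorem 2.* Here C = G and μ = 0. If $\sigma=\Xi v$ is binary, then q = av solves (6), with strict inequality because g′(a) < 1.

Next, let q ≠ q′ be solutions with the same output, and put v = q − q′. Then Eqs. (6) and (8) give

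$$
v^\top Gv=\frac1N\sum_i\big(g(y_i)-g(y_i')\big)(y_i-y_i')
<\frac1N\sum_i\frac{g'(y_i)+g'(y_i')}2\,\langle x_i,v\rangle^2\le v^\top Gv,
$$

which is impossible. So each output belongs to at most one solution.

Finally, let q be any solution and put $u_i=\sqrt{y_i^2-\delta^2}$. The scalar product of the equation in (6) with q gives $\sum y_i^2=\sum u_i$. Equivalently,

$$
\sum_i\big(u_i-\tfrac12\big)^2=N\big(\tfrac14-\delta^2\big).
$$

The map $u\mapsto\sqrt{u^2+\delta^2}$ is 1-Lipschitz. With $r=\sqrt{1/4+\delta^2}$, we obtain $\sum(|y_i|-r)^2\le N(1/4-\delta^2)$. Since $y/r\in V$,

$$
\frac{\operatorname{dist}(\operatorname{sgn}y,V)^2}{N}\le\frac{1-4\delta^2}{1+4\delta^2}<d.
$$

Thus the output lies in V. ∎

### C. Fixed points of the infinite network and their stability

Let $X=(X_1,X_2,\dots)$ be independent random signs. We call $w\in\ell^2$ a *profile* if $Y=\langle X,w\rangle$ satisfies

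$$
|Y|\ge\delta\ \text{ almost surely},\qquad
w_m=\mathbb E[X_m\,g(Y)]\ \text{ for all } m,\qquad
\mathbb E[g'(Y)\langle X,v\rangle^2]\le|v|^2.\tag{9}
$$

The last condition is required for every finitely supported v that vanishes outside the support of w. Permuting the entries of a profile or changing their signs gives another profile. Bessel's inequality shows that |w| ≤ 1.

**Lemma 2.** *If $w_m\ne0$, then $|w_m|\ge\sqrt2\,\delta$, and flipping $X_m$ changes the sign of Y with positive probability. In particular, a profile has at most $1/(2\delta^2)$ nonzero entries.*

*Proof.* Assume $w_m>0$ and write $Y=R+w_mX_m$. Put

$$
\ell=\frac{g(R+w_m)-g(R-w_m)}{2w_m},\qquad
\tau=\frac{g'(R+w_m)+g'(R-w_m)}2.
$$

By (9) with $v=e_m$, we have $\mathbb E\ell=1\ge\mathbb E\tau$. In particular |Y| > δ almost surely.

If $R+w_m$ and $R-w_m$ have the same sign, then ℓ < τ by (8). So they have opposite signs with positive probability, and ℓ ≥ τ holds for some such R. In that case the moduli of the two numbers have mean $w_m$. Concavity of g and convexity of g′ yield

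$$
\frac{g(w_m)}{w_m}\ge\ell\ge\tau\ge g'(w_m).
$$

By (5), this means $w_m^2\ge2\delta^2$. ∎

**Proposition 1.** *For $\delta_c<\delta<1/2$, the only profiles are the vectors $\pm ae_m$. For $0<\delta<\delta_c$, there is b > δ with g′(b) < 1 such that (b, b, b, 0, …) is a profile.*

*Proof.* Let the nonzero entries be $w_1\ge\dots\ge w_n\ge\sqrt2\,\delta$. The first condition in (9) gives n ≥ 1. Put f = sgn Y. By Lemma 2, f depends on all n variables.

*One or two entries.* If n = 1, then $g(w_1)=w_1$ and $g'(w_1)\le1$, so $w_1=a$. If n = 2, then $w_1>w_2$ and $f=X_1$, which is excluded.

*Three entries.* Since $f\ne X_1$, we have $w_1<w_2+w_3$. Let (j, k, l) be any ordering of (1, 2, 3) and put $z=w_j-w_k$, so that $|z|<w_l$. Subtracting two of the equations in (9), and testing the inequality with $v=e_j-e_k$, we obtain

$$
z=\frac{g(w_l+z)-g(w_l-z)}2,\qquad \frac{g'(w_l+z)+g'(w_l-z)}2\le1.
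$$

By (8), z = 0. Hence w = (b, b, b), with

$$
b=\tfrac14\big(g(b)+g(3b)\big),\qquad g'(b)\le1.
$$

These conditions are also sufficient, because $g'(Y)\le g'(b)$. In terms of $u=\delta^2/b^2\in(0,1)$, they become

$$
b=\frac{3\sqrt{1-u}+\sqrt{9-u}}{12},\qquad g'(b)=\frac{u}{b\sqrt{1-u}}\le1.
$$

The expression for g′(b) increases with u. It equals one at u = 5/14, where $b=5/(3\sqrt{14})$. The detuning

$$
\delta=b\sqrt u=\frac{3\sqrt{u(1-u)}+\sqrt{u(9-u)}}{12}
$$

increases on [0, 1/2] and equals $5\sqrt5/42$ at u = 5/14. Thus a profile with three entries exists exactly for $\delta\le\delta_c$, and g′(b) < 1 for $\delta<\delta_c$.

*Four or more entries.* Let $\delta>\delta_c$, so that δ² > 0.07. Put

$$
s=\frac{|w|^2}{\delta^2}\ge2n,\qquad W=\sum_m(\mathbb E X_mf)^2\le1.
$$

By (9), Jensen's inequality and the Cauchy–Schwarz inequality,

$$
|w|^2=\mathbb E\sqrt{Y^2-\delta^2}\le\sqrt{(\mathbb E|Y|)^2-\delta^2}\le\sqrt{W|w|^2-\delta^2}.
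$$

Thus $(Ws-1)/s^2\ge\delta^2>0.07$, which implies

$$
s<13.3,\qquad\text{and}\qquad s<10\ \text{ if } W\le3/4.\tag{10}
$$

In particular n ≤ 6.

For even n, the alternating sum $w_1-w_2+\dots-w_n$ is a value of Y and lies in $[0,w_1-w_n]$. It is therefore at least δ. This gives $w_1\ge(1+\sqrt2)\delta$ and s > 2n + 3.8, which excludes n = 6.

For n = 4 we have s > 11.8. Given $X_1=1$, the ordering of the weights forces Y > 0 except possibly when $X_2=X_3=-1$. Since f is odd and depends on $X_4$, it must equal $\operatorname{sgn}(2X_1+X_2+X_3+X_4)$. Then $W=(3/4)^2+3(1/4)^2=3/4$, contradicting (10).

For n = 5, suppose first that f is the majority function. Then $W=5(3/8)^2<3/4$ and s ≥ 10, contradicting (10). Otherwise $w_1+w_2-w_3-w_4-w_5\ge\delta$. Then $s\ge(1+3\sqrt2)^2/2+6>19$, again contradicting (10). ∎

### D. From the infinite to the finite network

We call a set of patterns *k-regular* if

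- $M\le N/k$ and $\|G-I\|\le1/k$, and
- for every intersection $\mathcal H$ of at most k half-spaces in $\mathbb R^M$,

$$
\Big|\frac1N\#\{i:x_i\in\mathcal H\}-\mathbb P\big((X_1,\dots,X_M)\in\mathcal H\big)\Big|\le\frac1k.
$$

For random patterns and fixed k, both $\|G-I\|$ and the supremum of these discrepancies are at most $K_k\sqrt{M/N}+o(1)$ with high probability. The first bound is the standard covariance estimate for subgaussian rows. The second is the Vapnik–Chervonenkis theorem, since the class of sets has VC dimension $O_k(M)$. See Ref. [17], Secs. 4.6 and 8.3.

Hence there is $\rho_k>0$ such that $M\le\rho_kN$ random patterns are k-regular with high probability. If M = o(N), we may let k tend to infinity.

In the rest of this subsection we consider arbitrary deterministic sequences of k-regular pattern sets with k → ∞, under either rule. Along them μ → 0 and $\|C-I\|\to0$.

**Proposition 2.** *For every δ > 0, the distance from any solution q to the set of profiles tends to zero.*

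*Proof.* It suffices to find, within any sequence of solutions, a subsequence along which this holds. By (6), $|Cq|\le\|G\|^{1/2}$, so q is bounded. Order the patterns so that $|q_1|\ge|q_2|\ge\cdots$. Pass to a subsequence along which M is constant or tends to infinity, each $q_m$ tends to some $w_m$, and $|q|^2\to|w|^2+\nu^2$.

We have $|q_m|\le|q|/\sqrt m$, and therefore

$$
\prod_m\cos(tq_m)\to e^{-\nu^2t^2/2}\prod_m\cos(tw_m).
$$

The same argument applies after removing finitely many factors. Thus, jointly with any fixed finite set of the $X_m$, the variable $\langle X,q\rangle$ converges in law to $\langle X,w\rangle+\nu\zeta$. Here ζ is an independent standard Gaussian. By regularity, the empirical law of $(y_i,x_{i1},\dots,x_{ir})$ has the same limit for every fixed r that is eventually at most M.

No $y_i$ lies in (−δ, δ), so the limit gives this interval probability zero. This forces ν = 0. Hence q → w in ℓ², and the first condition in (9) holds.

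The second condition follows from (6), since g is bounded and continuous on |y| ≥ δ and $g_\mu\to g$ uniformly. For the third, replace $g_\mu'$ by $\min(g_\mu',L)$ in (6), pass to the limit, and then let L → ∞. ∎

Together with Lemma 2, this shows that at *any* positive detuning every stable state is asymptotically a mixture of at most 1/(2δ²) patterns.

An error o(1) in q still allows o(N) wrong pixels. To exclude them, let w be one of the two kinds of profile in Proposition 1, with arbitrary signs and positions among the M patterns. Put

$$
Y_i=\langle x_i,w\rangle,\qquad b=\min|Y|,\qquad\gamma=g'(b)<1.
$$

For a single pattern, b = a.

**Lemma 3.** *Let $|q-w|=o(1)$ and $|q'-w|=o(1)$, and fix L and 0 < η < b − δ. Let $0\le\ell_i\le L$. Suppose that whenever $y_i$ and $y_i'$ both lie within η of $Y_i$, the number $\ell_i$ is at most some value of $g_\mu'$ between them. Then*

$$
\Big\|\frac1N\sum_i\ell_i\,x_ix_i^\top\Big\|\le\gamma+o(1).
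$$

*Proof.* Since $\|G\|\to1$, the mean squares of $y_i-Y_i$ and $y_i'-Y_i$ tend to zero. Thus $\ell_i\le\gamma+o(1)$ outside a set B of o(N) pixels. It remains to show that B contributes o(1).

For a unit vector v, we have $\mathbb E\langle X,v\rangle^4\le3$. Hence $\mathbb E\min(\langle X,v\rangle^2,\Lambda)\ge1-3/\Lambda$ for every Λ > 0. By regularity, the empirical mean of this truncated square differs from its expectation by at most Λ/k. The empirical mean without truncation is at most 1 + 1/k. Therefore

$$
\frac1N\sum_{i\in B}\langle x_i,v\rangle^2\le\frac{\Lambda|B|}N+\frac3\Lambda+\frac{\Lambda+1}k.
$$

Let Λ tend to infinity slowly. ∎

**Lemma 4.** *Let q and q′ be solutions within o(1) of w. If $\min_i|y_i'|\ge\delta+\eta$ for a fixed η > 0, then eventually q = q′.*

*Proof.* Let $\ell_i$ be the secant slope of $g_\mu$ between $y_i$ and $y_i'$, and set it to zero if they coincide. These slopes are nonnegative and uniformly bounded. Indeed, if $|y_i-y_i'|\le\eta/2$, both points stay away from ±δ. Otherwise $\ell_i\le4/\eta$.

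For v = q − q′, Eq. (6) and Lemma 3 give

$$
v^\top Cv=\frac1N\sum_i\ell_i\langle x_i,v\rangle^2\le(\gamma+o(1))|v|^2.
$$

Since $\|C-I\|\to0$ and γ < 1, we conclude that v = 0. ∎

### E. Error-free capacity

Under the Hebbian rule, crosstalk shifts the fixed points, and we must show that every pixel remains locked. We use the standard leave-one-out method (see, for example, Ref. [18]).

Put $\bar M=cN/\log N$. We need the following bound. If $\zeta_1,\dots,\zeta_M$ are independent sums of random signs, each with squared coefficients adding up to at most one, and $M\le\bar M$, then

$$
\mathbb P\Big(\sum_m\zeta_m^2>(1+\eta)\bar M\Big)\le e^{-c_\eta\bar M}\tag{11}
$$

for some $c_\eta>0$. This is Chernoff's bound with $\mathbb Ee^{\lambda\zeta_m^2}\le(1-2\lambda)^{-1/2}$.

**Lemma 5.** *Consider either kind of profile in Proposition 1, with n ∈ {1, 3} nonzero entries, and put $A=\max|g(Y)|$. Use the Hebbian rule with $M\le\bar M$ random patterns, where*

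$$
c<\frac{(b-\delta)^2(1-\gamma)^2}{2(n+1)A^2}.\tag{12}
$$

*Then there is η > 0 such that the following holds with high probability, simultaneously for all signs and positions of w. There is a solution with $|q-w|=o(1)$ and $\operatorname{sgn}(Y_i)\,y_i\ge\delta+\eta$ for all i, and it is attractive.*

*Proof.* Fix a small η > 0. For each pixel, define a bounded, nondecreasing Lipschitz function

$$
\phi_i(y)=\operatorname{sgn}(Y_i)\,g_\mu\big(\max\{\operatorname{sgn}(Y_i)\,y,\ \delta+\eta\}\big).
$$

Put

$$
F(q)=\frac1N\sum_i\phi_i(\langle x_i,q\rangle)\,x_i,\qquad
r=\frac{(1+2\eta)A}{1-\gamma}\sqrt{\frac{\bar M}N}=o(1).
$$

Let $F^{(i)}$ be the same sum without its i-th term. On the event that the patterns are k-regular with k → ∞, Lemma 3 shows that all these maps have Lipschitz constant at most γ + o(1) on the ball |q − w| ≤ r.

Up to an error of norm O(μ), the vector F(w) − w equals $N^{-1}\sum_i(g(Y_i)x_i-w)$, which is centered by (9). Its n coordinates on the support of w are $O(N^{-1/3})$ by Hoeffding's inequality. Condition on the corresponding patterns and apply (11) to the other coordinates. Except with probability smaller than any power of 1/N, this gives

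$$
|F(w)-w|\le(1+\eta)A\sqrt{\bar M/N}.
$$

Moreover, $|F-F^{(i)}|\le\sqrt M/N$. Hence F and all the $F^{(i)}$ map the ball into itself. Their fixed points q and $q^{(i)}$ satisfy $|q-q^{(i)}|=O(\sqrt M/N)$, and so

$$
y_i=Y_i+\langle x_i,q^{(i)}-w\rangle+O(M/N).
$$

Define $q^{(i)}=w$ whenever $F^{(i)}$ does not have a unique fixed point in the ball. Then $q^{(i)}$ is independent of $x_i$, and Hoeffding's inequality gives

$$
\mathbb P\big(|\langle x_i,q^{(i)}-w\rangle|>b-\delta-2\eta\big)\le2\exp\Big(-\frac{(b-\delta-2\eta)^2}{2r^2}\Big).
$$

By (12), the right side is $o(N^{-n-1})$ if η is small. We can therefore take a union bound over the N pixels and the $O(N^n)$ choices of w. It shows that $\operatorname{sgn}(Y_i)y_i\ge\delta+\eta$ for every i, so $\phi_i(y_i)=g_\mu(y_i)$.

Thus q satisfies the first two conditions in (6). The third holds strictly by Lemma 3 with q′ = q and $\ell_i=g_\mu'(y_i)$. ∎

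*Proof of Theorem 1.* (a) Consider first the Hebbian rule. For $w=\pm ae_m$ we have A = b = a and $1-\gamma=2-1/a^2$, so (12) reads c < κ(δ)/4. Lemma 5 provides 2M attractive fixed points with the required outputs. By Propositions 1 and 2, every solution is within o(1) of some $\pm ae_m$. By Lemma 4, it is one of these 2M solutions.

Under the projection rule, the vectors $\pm ae_m$ are themselves attractive solutions, with $|y_i|=a>\delta$. The same argument shows that there is no sequence of k-regular pattern sets with k → ∞ that have a further solution. Hence the conclusion holds for all $k_0$-regular sets, for some $k_0=k_0(\delta)$. Take $\rho=\rho_{k_0}$.

(b) Apply Lemma 5 to the $8\binom M3$ placements of (±b, ±b, ±b). The resulting solutions are distinct. Each output is the majority of three signed patterns. By regularity, its normalized overlap with each of them is 1/2 + o(1). Overlaps between stored patterns are 1 or o(1), so the output is spurious.

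(c) At any fixed point,

$$
N\delta=\sum_iH_i\sin\theta_i\le\|J\|\,|\cos\theta|\,|\sin\theta|\le\frac{N\|J\|}2.
$$

With high probability $\|J\|\le1+o(1)$, which contradicts δ > 1/2. ∎

## IV. BASINS OF ATTRACTION AND GUARANTEED RECOGNITION

We prove Theorem 3 in three steps. We first clip the fields so that recognition cannot fail. We then show that the clipped system is stable under changes of J. Finally we show that the clipping is never active. Constants K may depend on δ and p, but not on c or N.

### A. A system with clipped fields

Wherever $\xi_i^1=-1$, shift $\theta_i$ by π and replace $x_i$ by $-x_i$. Then $\xi^1=\mathbf 1$. The other patterns remain random and independent of the set B of erroneous pixels. Initially $\theta_i=-\pi$ on B and $\theta_i=0$ elsewhere.

Let Z be the matrix of the other patterns, with rows $z_i$. Then

$$
J=\bar J+ZZ^\top/N-\mu I,\qquad \bar J=\mathbf 1\mathbf 1^\top/N.
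$$

The assumption on p says that $\sqrt2\,\delta<(1-p)/\sqrt2-p$. We can therefore choose $\beta\in(0,\pi/4)$ and $h_1$ such that

$$
h_0:=\frac{\delta}{\sin\beta}<(1-p)\cos\beta-p,\qquad
\max\Big\{h_0,\frac{\sin^2\beta}{\cos\beta}\Big\}<h_1<\cos\beta.
$$

Put $t_0=\pi/\delta$, and let $h(t)=h_0$ for $t<t_0$ and $h(t)=h_1$ afterwards. The clipped system is

$$
\dot\theta_i=\delta-\hat H_i\sin\theta_i,\qquad \hat H_i=\min\{2,\max\{H_i,h(t)\}\}.\tag{13}
$$

For any matrix J, the intervals [−π, β] and [0, β] are forward invariant for each pixel, and $\dot\theta_i\ge\delta$ on [−π, 0]. Thus all pixels lie in [0, β] for $t\ge t_0$.

Let $\bar\theta$ solve (13) with $\bar J$ in place of J. It is constant on B and on the complement of B. Its common field $\bar H=N^{-1}\sum_j\cos\bar\theta_j$ is at least $(1-p)\cos\beta-p$ before $t_0$, and at least cos β afterwards. Hence, for some fixed η ∈ (0, 1/2),

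$$
h(t)+2\eta\le\bar H(t)\le1.\tag{14}
$$

### B. Stability under changes of the coupling

Let θ and θ′ solve (13) with matrices J and J′, where $\|J\|\le1+o(1)$. Put e = θ − θ′ and $f=(J-J')\cos\theta'$. Then

$$
\dot e_i=-\hat H_i'(\sin\theta_i-\sin\theta_i')-(\hat H_i-\hat H_i')\sin\theta_i,
$$

$$
|\hat H-\hat H'|\le\|J\|\,|\cos\theta-\cos\theta'|+|f|.
$$

Before $t_0$, these relations give $d|e|/dt\le4|e|+|f|$. Afterwards they give

$$
\frac{d|e|}{dt}\le-\big(h_1\cos\beta-\|J\|\sin^2\beta\big)|e|+|f|\le-\lambda|e|+|f|
$$

for a fixed λ > 0 and large N. For equal initial states, therefore,

$$
\sup_t|\theta-\theta'|\le K\sup_t|(J-J')\cos\theta'|.\tag{15}
$$

Taking J′ = J also shows that, after $t_0$, Eq. (13) is a contraction of $[0,\beta]^N$. Its solutions converge to a fixed point at rate λ.

### C. The clipping is never active

Let $Z^{(i)}$ be Z with row i set to zero. Let $J^{(i)}$ be the corresponding coupling and $\theta^{(i)}$ the corresponding solution of (13). Put

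$$
v^{(i)}(t)=Z^{(i)\top}\cos\theta^{(i)}(t)/N.
$$

This vector is independent of $z_i$.

With high probability $\|G\|\le1+o(1)$. Then J and all the $J^{(i)}$ have norm at most 1 + o(1), and Z and all the $Z^{(i)}$ have norm at most $\sqrt{2N}$.

Apply (11) to the indicator vectors of B and of its complement. With high probability, it gives $|Z^\top\cos\bar\theta(t)|\le K\sqrt{N\bar M}$ for all t. Deleting a row changes this vector by at most $\sqrt M$. Using (15) with $J'=\bar J$, we find for all i and t

$$
|\theta-\bar\theta|\le K\sqrt{\bar M},\qquad|\theta^{(i)}-\bar\theta|\le K\sqrt{\bar M},\qquad|v^{(i)}|\le K\sqrt{\bar M/N}.\tag{16}
$$

Fix i and t. By Hoeffding's inequality, the probability that $|\langle z_i,v^{(i)}(t)\rangle|>\eta$ while the last bound in (16) holds is at most $2N^{-\eta^2/(2K^2c)}$. Choose c so that this is at most $2N^{-5}$. Take a union bound over all i and over a grid of spacing $N^{-2}$ in 0 ≤ t ≤ N. The scalar product has time derivative $O(\sqrt N)$, and it changes by o(1) after t = N by exponential convergence. Thus, with high probability,

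$$
\sup_{i,t}|\langle z_i,v^{(i)}(t)\rangle|\le\eta+o(1).\tag{17}
$$

The i-th component of $(J-J^{(i)})\cos\theta^{(i)}$ is $\langle z_i,v^{(i)}\rangle+O(M/N)$. The other components together have norm at most $|Zz_i|/N=O(\sqrt{M/N})$. By (15) and (17), $|\theta-\theta^{(i)}|\le K$ at all times. Together with (16), this yields

$$
H_i=\frac1N\sum_j\cos\theta_j+\frac1N\langle Zz_i,\cos\theta\rangle-\mu\cos\theta_i
=\bar H+\langle z_i,v^{(i)}\rangle+o(1),
$$

uniformly in i and t.

By (14) and (17), $h(t)<H_i<2$ throughout. Hence θ solves Eq. (2). Its output is correct from $t_0$ on, and it converges exponentially. At the limit, the Jacobian (7) has all eigenvalues at most −λ. This proves Theorem 3. ∎

## V. DISCUSSION

The mechanism can be read off from Eq. (2). A pair can be at rest only if its field has modulus at least δ. A stored pattern gives all pixels nearly the same field strength. A diffuse combination of many patterns gives them a Gaussian spread of fields, so some pairs cannot lock at any δ > 0. This is the step ν = 0 in Proposition 2.

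Mixtures of a few patterns avoid zero field, but their fields are unequal, and the weak pixels give way first. The mixture of three patterns is the most robust. At $\delta_c$ it still exists as a fixed point, but becomes unstable to an imbalance between its three components.

Thermal noise [4] acts differently. There a weakly driven unit can remain stationary with a small mean value. Here a single such pixel prevents the whole network from locking. The observation of Ref. [11], that synchrony indicates successful recall, thereby becomes an exact criterion with a sharp range of validity.

The detuning also changes how recognition starts. At δ = 0, every binary input is a fixed point of the averaged equations, and a wrong pixel leaves it only through a perturbation. At δ > 0, it is driven away deterministically. This is why the time π/δ in Theorem 3, or π/(εδ) in the units of Eq. (1), needs no assumption on noise.

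The results have four limits.

- We do not exclude periodic or chaotic attractors. By the Corollary, a trajectory that fails to settle is revealed by unbounded phase drift. We give no bound on how long it takes to observe this.
- Locking certifies that the output is a stored pattern or an inverse. Outside the range of Theorem 3, it need not be the pattern closest to the input.
- The locked values of $\cos\theta_i$ are no longer ±1, so the readout has to take their signs.
- As in Ref. [2], the analysis concerns the averaged equations. We have not estimated how small ε must be in Eq. (1).

## VI. SUMMARY & OUTLOOK

Shifting the frequencies of one MONACO subnetwork removes all spurious stable fixed points when the shift lies between 5√5/42 and 1/2 of the coupling strength. For the Hebbian rule, neither bound can be improved. The number of patterns may be of order N/log N for that rule, and of order N for the projection rule. In a narrower window, the projection rule reaches loading rates tending to one. The Hebbian network continues to correct a fixed fraction of input errors.

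Three questions remain. We do not know whether κ(δ)/4 is the exact capacity constant. It is open whether the projection rule admits a window of width independent of N at every loading rate below one. Finally, one may ask for which M almost every trajectory eventually locks.

## APPENDIX A: AVERAGING

The detuning is of order ε and passes unchanged through first-order averaging. Under the frequency conditions of Ref. [2], the time average of the coupling term equals its average over the N common phases at fixed θ. For a single pair,

$$
\big\langle\cos\vartheta^{[1]}\sin\vartheta^{[2]}\big\rangle=-\tfrac12\sin\theta,\qquad
\big\langle\sin\vartheta^{[1]}\sin\vartheta^{[2]}\big\rangle=\tfrac12\cos\theta,
$$

$$
\big\langle\cos\vartheta^{[1]}\sin\vartheta^{[1]}\sin^2\vartheta^{[2]}\big\rangle=-\tfrac14\sin\theta\cos\theta.
$$

In the first line of Eq. (1), only terms with {k, l} = {i, j} survive. For symmetric S, their sum is

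$$
-\frac{\epsilon}{2N}\sin\theta_i\Big(\sum_{j\ne i}S_{ij}\cos\theta_j+\frac12S_{ii}\cos\theta_i\Big).
$$

The second subnetwork receives the opposite contribution. Subtraction gives Eq. (2). For the Hebbian rule and δ = 0, this is Eq. (5) of Ref. [2].

## APPENDIX B: LJAPUNOV FUNCTION AND DRIFTING TRAJECTORIES

Lifted to $\mathbb R^N$, Eq. (2) is the gradient flow of the analytic function

$$
U(\theta)=-\delta\sum_i\theta_i-\tfrac12(\cos\theta)^\top J\cos\theta.
$$

The second term is bounded. So if U → −∞ along a trajectory, then $\sum_i\theta_i\to\infty$.

Otherwise U decreases to a finite limit $U_\infty$, and $\int|\dot\theta|^2dt<\infty$. On the torus, the trajectory then accumulates at a fixed point $\theta^*$. The values of U at the lifts of $\theta^*$ form a coset of the discrete group $2\pi\delta\mathbb Z$. Hence the trajectory comes arbitrarily close to lifts at which U equals $U_\infty$.

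The Łojasiewicz inequality $|\nabla U|\ge c'|U-U_\infty|^{1-\omega}$, with c′ > 0 and 0 < ω < 1, holds in a ball of the same radius around each of these lifts [19]. It bounds the length of the remaining path inside such a ball by a constant times $(U-U_\infty)^\omega$. After a sufficiently close and late visit, the trajectory therefore stays in the ball and has finite length. It converges to a fixed point.

By the center-stable manifold theorem, the initial states that converge to fixed points with a positive eigenvalue form a null set. This holds even if those fixed points are not isolated [20]. Almost every convergent trajectory thus ends in a stable fixed point, and Theorem 1(a) gives the Corollary. ∎

## REFERENCES

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. Heger and K. Krischer, Phys. Rev. E **94**, 022309 (2016); arXiv:1604.02085.

[3] F. C. Hoppensteadt and E. M. Izhikevich, Phys. Rev. Lett. **82**, 2983 (1999).

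[4] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985).

[5] Y. Roudi and A. Treves, *Disappearance of spurious states in analog associative memories*, arXiv:cond-mat/0302029.

[6] T. Nishikawa, Y.-C. Lai, and F. C. Hoppensteadt, Phys. Rev. Lett. **92**, 108101 (2004); T. Nishikawa, F. C. Hoppensteadt, and Y.-C. Lai, Physica D **197**, 134 (2004).

[7] Z. Li, X. Zhao, and X. Zhou, *Enhanced error-free retrieval in Kuramoto-type associative-memory networks via two-memory configuration*, arXiv:2505.12223.

[8] S. Liu and Z. Li, *Phase transitions and modulation in dense oscillatory associative memories*, arXiv:2609.14389.

[9] A. Ogranovich, T. Guo, A. R. Venkatakrishnan, M. Shapiro, F. Bullo, and F. Pasqualetti, *Oscillator-based associative memory with exponential capacity*, arXiv:2604.01469.

[10] V. Gayrard, *Mixed memories in Hopfield networks*, arXiv:2504.04879.

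[11] T. Aonishi, K. Kurata, and M. Okada, Phys. Rev. Lett. **82**, 2800 (1999), arXiv:cond-mat/9808090; *Acceleration effect of coupled oscillator systems*, arXiv:cond-mat/0201453.

[12] G. Parisi, J. Phys. A **19**, L675 (1986).

[13] M. Morita, Neural Networks **6**, 115 (1993).

[14] L. Personnaz, I. Guyon, and G. Dreyfus, J. Physique Lett. **46**, L359 (1985); I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[15] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, IEEE Trans. Inf. Theory **33**, 461 (1987).

[16] A. M. Odlyzko, J. Combin. Theory Ser. A **47**, 124 (1988); for linear independence, J. Komlós, Studia Sci. Math. Hungar. **2**, 7 (1967).

[17] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[18] C. Ma, K. Wang, Y. Chi, and Y. Chen, Found. Comput. Math. **20**, 451 (2020).

[19] P.-A. Absil, R. Mahony, and B. Andrews, SIAM J. Optim. **16**, 531 (2005).

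[20] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, Math. Program. **176**, 311 (2019).
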